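# Optimal Supercapacitor Electrodes at Arbitrary Voltage: Existence, Regularity and Sharp-Interface Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology optimization of supercapacitor electrodes leads to a phase field control problem constrained by a modified steady-state Poisson–Nernst–Planck system. Li, Ji, Zhou and Zhu stated the existence of minimizers for small boundary potentials. In this work, we prove that $H^1$ minimizers exist for arbitrary voltages, any number of ionic species and possibly vanishing boundary concentrations, without uniqueness of the state. Every minimizer satisfies a Fritz John system. Under natural regularity assumptions on the domain and the data, it is of class $C^{1,\gamma}$ up to the boundary whenever it has a normal multiplier. All minimizers are normal near equilibrium at any voltage, for dilute electrolytes, for a dense set of background charges and, in two dimensions, for a dense set of boundary data. Finally, for generic background charges and at any voltage, minimizers converge along subsequences to optimal sharp-interface electrodes as the interface width tends to zero.

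## 1 Introduction

A supercapacitor stores charge in thin layers along the electrode–electrolyte interface, so its capacity depends strongly on the shape of the electrode. Ion transport in the device is described by the Poisson–Nernst–Planck (PNP) system. Operating voltages are many times the thermal voltage, and a theory of optimal electrodes should therefore cover large boundary potentials.

Steady drift–diffusion states exist at any bias [16], but in general they are not unique [18]. Optimal control of such systems has been studied for doping profiles [5, 12] and for time-dependent electrolyte flows [6]. In structural optimization, the phase field method goes back to [4], and its sharp-interface limit is established in [3] for a linear, uniquely solvable state equation. For a spectral problem in elasticity, $H^2$ regularity of optimal phase fields is shown in [10], assuming that the states belong to $W^{1,4}$.

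Recently, Li, Ji, Zhou and Zhu [14] proposed a phase field model for supercapacitor electrodes. Their Theorem 2.4, the only existence result for this problem that we know of, asserts that a Lipschitz minimizer exists for two monovalent species and a small boundary potential. Three issues remain.

- The proof takes uniqueness of the state from a theorem that holds near thermal equilibrium.
- The hypotheses bound the boundary concentrations away from zero, although the model sets them to zero at the electrode contact.
- The energy controls only the $H^1$ norm of the design. The Lipschitz class is not closed under the resulting convergence, so the argument does not produce a Lipschitz minimizer.

In this work, we first prove existence in $H^1$ with no smallness, strict positivity or uniqueness assumption (Theorem 2.4). We then show that every minimizer with a normal Lagrange multiplier is continuously differentiable up to the boundary (Theorem 4.3). Combined with an analysis of the multipliers (Theorem 3.3), this gives minimizers in the Lipschitz class of [14] for data of arbitrary size (Corollary 4.4). Lastly, we prove the sharp-interface limit (Theorem 5.3). For *prescribed* data far from equilibrium, existence is unconditional only in $H^1$. Lipschitz regularity there requires either a normal multiplier or an arbitrarily small perturbation of the data.

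Several ideas come from earlier work. The total charge is used as an independent variable in [5]. Penalizing a state equation with several solutions is a method of Lions [15], and obtaining multipliers for dense data follows the proximal argument of [8]. Our unique continuation step is Carleman's method (cf. [7]), and our genericity argument is in the spirit of [21].

The paper is organized as follows. Section 2 sets up the model and proves existence. Section 3 derives optimality conditions, Section 4 proves regularity, and Section 5 treats the sharp-interface limit. Section 6 concludes.

## 2 Model setting

Let $\Gamma_{\rm in},\Gamma_2\subset\partial\Omega$ be the reservoir boundary and the electrode contact. Put $\Gamma_D=\Gamma_{\rm in}\cup\Gamma_2$ and $\Gamma_1=\partial\Omega\setminus\overline{\Gamma_D}$. We write
$$H=\{w\in H^1(\Omega):w=0\text{ on }\Gamma_D\},\qquad X=H^1(\Omega)\cap L^\infty(\Omega),$$
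and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Integrals are over $\Omega$ unless indicated otherwise.

### 2.1 Phase field model

We consider $m$ species with valences $z_i$. By *data* we mean a pair $(f,b)$, where $f\in L^2(\Omega)$ is a background charge and
$$b=(g,\rho_1^\infty,\dots,\rho_m^\infty)\in X^{m+1},\qquad \rho_i^\infty\ge0\text{ on }\Gamma_D.$$
Let $\mathcal P$ be the set of measurable functions $\phi:\Omega\to[0,1]$. A *state* of $\phi\in\mathcal P$ is a bounded $(\psi,\rho_1,\dots,\rho_m)\in b+H^{m+1}$ such that
$$\int a_i\nabla\rho_i\cdot\nabla\eta=0,\qquad \int\epsilon(\phi)\nabla\psi\cdot\nabla\eta=\int\Big(f+\sum_iz_ic_i\Big)\eta\qquad\forall\eta\in H,\tag{1}$$
where
$$e_i=\exp(\alpha_0\phi-z_i\psi),\qquad a_i=D_i(\phi)e_i,\qquad c_i=e_i\rho_i .$$
For $\phi\in H^1$ we have $c_i\in H^1$ and $a_i\nabla\rho_i=D_i(\phi)(\nabla c_i+z_ic_i\nabla\psi-\alpha_0c_i\nabla\phi)$. Thus the system of [14] is the case $m=2$, $z_1=-z_2=1$, $f=0$.

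The sets of designs are
$$\mathcal K=\{\phi\in\mathcal P\cap H^1:\phi|_{\Gamma_{\rm in}}=1,\ \phi|_{\Gamma_2}=0\},\quad \mathcal A_1=\Big\{\phi\in\mathcal K:\int\phi=V_0\Big\},\quad\mathcal A=\mathcal A_1\cap W^{1,\infty}.$$
Here $\mathcal A$ is the admissible set of [14], with the constraint $0\le\phi\le1$ made explicit. That constraint is used there in the estimates and in the algorithm. For $\kappa>0$ and $\omega(\phi)=\frac14\phi^2(1-\phi)^2$, set
$$\mathcal W=\mathcal E_\kappa(\phi)+\mathcal J,\qquad \mathcal E_\kappa(\phi)=\int\Big(\frac\kappa2|\nabla\phi|^2+\frac1\kappa\omega(\phi)\Big),\qquad\mathcal J=\int j(x,c).\tag{2}$$
Charge storage corresponds to $j=-\sum_iz_ic_i$. Problem $(P_\kappa)$ is to minimize $\mathcal W$ over all $\phi\in\mathcal A_1$ and all states of $\phi$. Its infimum is denoted by $v_\kappa(f,b)$.

### 2.2 Existence results

The following assumption holds throughout.

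**Assumption 2.1.**

**(H1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, and $0<V_0<|\Omega|$. The sets $\Gamma_{\rm in},\Gamma_2$ are relatively open and have disjoint closures. Their union $\Gamma_D$ is nonempty, and $\overline{\Gamma_D}\setminus\Gamma_D$ has surface measure zero.

**(H2)** $\alpha_0,z_i\in\mathbb R$, and $D_i,\epsilon\in C^1([0,1])$ are positive.

**(H3)** $j$ is a Carathéodory function with $\sup_{|c|\le R}|j(\cdot,c)|\in L^1(\Omega)$ for every $R$.

Convex combinations of boundary cutoffs show that $\int\phi$ takes every value in $(0,|\Omega|)$ on $\mathcal K\cap W^{1,\infty}$. In particular, $\mathcal A\ne\emptyset$.

Given $\phi\in\mathcal P$, $Q\in L^2$ and $b$, let $\psi\in g+H$ solve $\int\epsilon(\phi)\nabla\psi\cdot\nabla\eta=\int Q\eta$ for all $\eta\in H$. Then let $\rho_i\in\rho_i^\infty+H$ solve the first equation of (1), and put $N(\phi,Q,b)=\sum_iz_ic_i$. States correspond exactly to solutions $Q$ of
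$$F(\phi,Q,b):=Q-N(\phi,Q,b)=f.\tag{3}$$
We regard $\psi,\rho_i,c_i,\mathcal J,\mathcal W$ as functions of $(\phi,Q,b)$. A tilde marks quantities belonging to a second triple, and $\delta u=\tilde u-u$.

**Lemma 2.2.** *On the set $\|Q\|_2+\|b\|_X\le M$ the following hold, with $C$ independent of $\phi\in\mathcal P$.*

(a) *$\|\psi\|_X+\|\rho_i\|_X\le C$, the function $\rho_i$ lies between the bounds of $\rho_i^\infty$ on $\Gamma_D$, and*
$$\|\eta\nabla\rho_i\|_2\le C\big(\operatorname{osc}_{\Gamma_D}\rho_i^\infty\big)\|\nabla\eta\|_2\qquad\forall\eta\in H.\tag{4}$$

(b) *$\|\delta\psi\|_{H^1}+\|\delta\rho_i\|_{H^1}+\|\delta c_i\|_2\le C(\|\delta\phi\|_\infty+\|\delta Q\|_2+\|\delta b\|_X)$.*

(c) *If $\phi_n\to\phi$ in $L^1$, $Q_n\rightharpoonup Q$ in $L^2$ and $b_n\to b$ in $X^{m+1}$, then $\psi_n,\rho_{i,n}$ converge in $H^1$, $N_n$ converges in $L^2$, and $\mathcal J_n$ converges, each to its value at $(\phi,Q,b)$.*

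*Moreover, $N(\phi,\cdot,b):L^2\to L^2$ is compact and real analytic.*

*Proof.* Since $2>d/2$, Stampacchia's truncation method [13] bounds $\|\psi\|_\infty$. Hence $a_i$ lies between two positive constants. The maximum principle and the energy estimate give the bounds in (a).

Let $k$ be the midpoint of the range of $\rho_i^\infty$ on $\Gamma_D$. For $\eta\in H\cap L^\infty$, testing with $(\rho_i-k)\eta^2$ gives
$$\int a_i\eta^2|\nabla\rho_i|^2\le\big(\operatorname{osc}_{\Gamma_D}\rho_i^\infty\big)\int a_i|\eta\nabla\rho_i||\nabla\eta|.$$
This proves (4) for bounded $\eta$, and truncation removes the restriction.

Subtracting the equations for two triples, we find
$$\begin{aligned}\|\delta\psi\|_{H^1}&\le C\big(\|\delta Q\|_{H^*}+\|\delta\epsilon\,\nabla\psi\|_2+\|\delta g\|_{H^1}\big),\\ \|\delta\rho_i\|_{H^1}&\le C\big(\|\delta a_i\nabla\rho_i\|_2+\|\delta\rho_i^\infty\|_{H^1}\big).\end{aligned}\tag{5}$$
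We have $|\delta a_i|\le C(|\delta\phi|+|\delta g|+|\delta\psi-\delta g|)$ with $\delta\psi-\delta g\in H$, so (4) yields (b). Part (c) follows from (5), the compactness of $L^2\hookrightarrow H^*$, and dominated convergence.

Compactness of $N$ follows from (c). The map $Q\mapsto\psi\in L^\infty$ is continuous and affine, the exponential is analytic on $L^\infty$, and $a_i\mapsto\rho_i\in H^1$ is analytic by the Neumann series. Hence $N$ is analytic in $Q$. ∎

The derivative of a compact map is compact, so $\partial_QF$ is Fredholm of index zero. We call $Q$ *nondegenerate* for $\phi$ if $\partial_QF(\phi,Q,b)$ is invertible.

**Lemma 2.3.** *For every $M$ there are $R,\nu_0>0$ with the following property. If $\|f\|_2+\|b\|_X\le M$ and $\phi\in\mathcal P$, then (3) has a solution, and every solution satisfies $\|Q\|_2\le R$. If in addition*
$$\max_i\operatorname{osc}_{\Gamma_D}\rho_i^\infty\le\nu_0,\tag{6}$$
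*then the solution is unique and nondegenerate.*

*Proof.* Suppose that $Q=\tau(f+N(\phi,Q,b))$ with $\tau\in[0,1]$. We have $0\le\rho_i\le M$. On $\{\psi>0\}$, the terms $z_ic_i$ with $z_i\le0$ are nonpositive, and the others are bounded by a constant $C(M)$. Thus $Q\le|f|+C$ there. Stampacchia's method with the test functions $(\psi-k)_+$, $k\ge\|g\|_\infty$, gives $\psi\le C$. Symmetrically, $\psi\ge-C$. Hence $\|Q\|_2\le R$, and the Leray–Schauder theorem provides a solution.

Next take $\|Q\|_2,\|\tilde Q\|_2\le R+1$ with the same $\phi$ and $b$, and assume (6). By (4) and (5), $\|\delta\rho_i\|_{H^1}\le C\nu_0\|\nabla\delta\psi\|_2$. Since $\delta c_i=\tilde e_i\delta\rho_i+\rho_i\delta e_i$ and $z_i\rho_i\,\delta e_i\,\delta\psi\le0$,
$$\int\epsilon(\phi)|\nabla\delta\psi|^2=\int\Big(\delta F+\sum_iz_i\delta c_i\Big)\delta\psi\le C\big(\|\delta F\|_2+\nu_0\|\nabla\delta\psi\|_2\big)\|\nabla\delta\psi\|_2.$$
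For small $\nu_0$ this gives $\|\nabla\delta\psi\|_2\le C\|\delta F\|_2$, and then $\|\delta Q\|_2\le C\|\delta F\|_2$. Uniqueness follows. Letting $\tilde Q\to Q$ along lines shows that $\partial_QF$ is injective, hence invertible. ∎

Condition (6) does not require $g$ to be small. For any given $g$, it holds for data near thermal equilibrium, where the $\rho_i^\infty$ are constant. It also holds for the absorbing contact of [14] if the reservoir is sufficiently dilute.

**Theorem 2.4.** *For all data $(f,b)$ and all $\kappa>0$, problem $(P_\kappa)$ has a minimizer. Moreover, $v_\kappa$ is bounded on bounded sets of data, and $v_\kappa(f,b)\le\liminf v_\kappa(f_n,b_n)$ whenever $f_n\rightharpoonup f$ in $L^2$ and $b_n\to b$ in $X^{m+1}$.*

*Proof.* *Step 1 (Compactness):* By Lemmas 2.2 and 2.3, $|\mathcal J|\le C$ for all states with bounded data. Comparison with a fixed design shows that $v_\kappa$ is bounded on such data. Choose feasible pairs $(\phi_n,Q_n)$ for $(f_n,b_n)$ with cost at most $v_\kappa(f_n,b_n)+1/n$. Along a subsequence realizing the lower limit, $Q_n\rightharpoonup Q$ in $L^2$, and $\phi_n\to\phi$ weakly in $H^1$ and strongly in $L^1$. The set $\mathcal A_1$ is closed and convex, so $\phi\in\mathcal A_1$.

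*Step 2 (Passage to the limit):* Lemma 2.2(c) gives $F(\phi,Q,b)=f$ and $\mathcal J_n\to\mathcal J$. Since $\mathcal E_\kappa$ is weakly lower semicontinuous, $\mathcal W(\phi,Q,b)\le\liminf v_\kappa(f_n,b_n)$. Taking a constant sequence of data yields a minimizer. ∎

## 3 Optimality conditions

From now on we also assume that $j(x,\cdot)$ is $C^1$ and that $\nabla_cj$ is bounded on $\Omega\times\{|c|\le R\}$ for every $R$.

### 3.1 Sensitivity analysis

The state need not be a function of the design, so we differentiate the Lagrangian
$$\mathcal L(\phi,Q,b)=\lambda_0\mathcal J+\int\zeta F,\qquad\lambda_0\ge0,\quad\zeta\in L^2.$$
Put $k_i=\lambda_0\partial_{c_i}j(x,c)-z_i\zeta$. Define first $s_i\in H$, and then $\xi\in H$, by requiring that the forms
$$A_i(\eta)=\int\big(a_i\nabla s_i\cdot\nabla\eta+k_ie_i\eta\big),\qquad A_0(\eta)=\int\Big(\epsilon(\phi)\nabla\xi\cdot\nabla\eta-\sum_iz_iP_i\eta\Big)\tag{7}$$
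vanish on $H$, where $P_i=a_i\nabla\rho_i\cdot\nabla s_i+k_ic_i$. By (4), $\eta\mapsto\int P_i\eta$ is bounded on $H$. Hence these problems are uniquely solvable, and
$$\|s_i\|_{H^1}+\|\xi\|_{H^1}\le C(\lambda_0+\|\zeta\|_2).\tag{8}$$
The forms (7) are also defined for $\eta\in X$. Finally, set
$$G=\sum_i\big(\alpha_0P_i+D_i'(\phi)e_i\nabla\rho_i\cdot\nabla s_i\big)+\epsilon'(\phi)\nabla\psi\cdot\nabla\xi\in L^1.$$

**Lemma 3.1.** *As $t=\|\delta\phi\|_\infty+\|\delta Q\|_2+\|\delta b\|_X\to0$ with $\tilde\phi\in\mathcal P$,*
$$\delta\mathcal L=\int G\,\delta\phi+\int(\zeta-\xi)\delta Q+A_0(\delta g)+\sum_iA_i(\delta\rho_i^\infty)+o(t).$$

*Proof.* By Lemma 2.2, $\delta\psi$ and $\delta\rho_i$ are bounded in $L^\infty$ and are $O(t)$ in $H^1\subset L^4$. With $\ell_i=\alpha_0\delta\phi-z_i\delta\psi$, it follows that $\|\delta c_i-e_i\delta\rho_i-c_i\ell_i\|_2=O(t^2)$. Therefore
$$\delta\mathcal L=\int\zeta\,\delta Q+\sum_i\int k_i(e_i\delta\rho_i+c_i\ell_i)+o(t).$$
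Testing the equations of both triples with $s_i$ and $\xi$ gives the exact identities
$$\int k_ie_i\delta\rho_i=A_i(\delta\rho_i^\infty)+\int\delta a_i\nabla\tilde\rho_i\cdot\nabla s_i,$$
$$-\sum_i\int z_iP_i\delta\psi=A_0(\delta g)-\int\xi\,\delta Q+\int\delta\epsilon\,\nabla\tilde\psi\cdot\nabla\xi.$$
By dominated convergence, $\|\delta a_i\nabla s_i\|_2$ and $\|\delta\epsilon\nabla\xi\|_2$ tend to zero. The tildes can thus be dropped at the cost of $o(t)$. Uniformly in $x$,
$$\delta a_i=a_i\ell_i+D_i'(\phi)e_i\delta\phi+O(|\delta\psi|^2)+o(t),\qquad\delta\epsilon=\epsilon'(\phi)\delta\phi+o(t).$$
By (4), the quadratic term contributes at most $C\|\delta\psi\nabla\rho_i\|_2\|\delta\psi\nabla s_i\|_2=O(t)\,o(1)$. Adding the terms proves the formula. ∎

### 3.2 Existence of multipliers

A *multiplier* at a feasible pair $(\phi,Q)$ is a nonzero pair $(\lambda_0,\zeta)$ such that $\xi=\zeta$ and
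$$\lambda_0\kappa\int\nabla\phi\cdot\nabla(\eta-\phi)+\int\Big(G+\frac{\lambda_0}\kappa\omega'(\phi)\Big)(\eta-\phi)\ge0\qquad\forall\eta\in\mathcal A_1.\tag{9}$$
With $\xi=\zeta$, the equations $A_i=A_0=0$ on $H$ form the adjoint system. A minimizer is *normal* if it has a multiplier with $\lambda_0>0$. We then normalize $\lambda_0=1$.

We perturb the data by $y=(y_f,y_b)$, $y_b=(y_0,\dots,y_m)$, in one of the Hilbert spaces
$$Y=\{0\},\qquad Y_f=L^2(\Omega)\times\{0\},\qquad Y_b=\{0\}\times H_0^2(B)^{m+1}.$$
In the last case, $B$ is an open ball centered on $\Gamma_D$ such that $\overline B\cap\partial\Omega\subset\Gamma_D$ and all $\rho_i^\infty$ have a positive lower bound on $B\cap\partial\Omega$. Note that $H_0^2(B)$ embeds compactly in $X$. Fix $r_0>0$ such that $(f,b)+y$ are data whenever $\|y\|_Y\le r_0$.

**Lemma 3.2.** *Let $K\ge0$. Suppose that $y^*$ minimizes $v_\kappa((f,b)+y)+\frac K2\|y\|_Y^2$ over $\|y\|_Y\le r_0$, and that $\|y^*\|_Y<r_0$. Then every minimizer $(\phi^*,Q^*)$ for the data $(f,b)+y^*$ has a multiplier satisfying*
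$$\lambda_0K(y^*,y)_Y-\int\zeta y_f+\sum_{i=0}^mA_i(y_i)=0\qquad\forall y\in Y.\tag{10}$$

*Proof.* *Step 1 (Penalization):* Let $\mathcal R=F(\phi,Q,b+y_b)-f-y_f$. Minimize
$$\mathcal W+\frac K2\|y\|_Y^2+\frac n2\|\mathcal R\|_2^2+\frac12\Big(\|\phi-\phi^*\|_2^2+\|Q-Q^*\|_2^2+\|y-y^*\|_Y^2\Big)$$
over $\phi\in\mathcal A_1$, $\|Q-Q^*\|_2\le1$ and $\|y\|_Y\le r_0$. By Lemma 2.2, $\mathcal J$ is bounded on this set and a minimizer $(\phi_n,Q_n,y^{(n)})$ exists.

Comparison with $(\phi^*,Q^*,y^*)$ shows that $\phi_n$ is bounded in $H^1$ and that $\mathcal R_n\to0$. Every weak limit point thus has $\mathcal R=0$, so its value of $\mathcal W+\frac K2\|y\|_Y^2$ is at least that of $(\phi^*,Q^*,y^*)$. By lower semicontinuity, the last bracket tends to zero. In particular, the two ball constraints are inactive for large $n$.

*Step 2 (Limit of the multipliers):* Set $\lambda_n=(1+n\|\mathcal R_n\|_2)^{-1}$ and $\zeta_n=\lambda_nn\mathcal R_n$, so that $\lambda_n+\|\zeta_n\|_2=1$. We vary $Q$, $\phi$ and $y$ in turn and apply Lemma 3.1. The first variation gives
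$$\zeta_n-\xi_n=-\lambda_n(Q_n-Q^*),$$
and the other two give (9) and (10) at the $n$-th triple, up to errors that tend to zero.

By (8), along a subsequence $s_{i,n}$ and $\xi_n$ converge weakly in $H$, and $\lambda_n\to\lambda_0$. Hence $\zeta_n\to\zeta$ strongly in $L^2$, and $\lambda_0+\|\zeta\|_2=1$.

By Lemma 2.2(c), $\nabla\rho_{i,n}$ and $\nabla\psi_n$ converge strongly in $L^2$. Along a further subsequence, the coefficients converge boundedly a.e. We can therefore pass to the limit in (7), for bounded test functions, and in (10). In (9) we use in addition that $\liminf\|\nabla\phi_n\|_2\ge\|\nabla\phi^*\|_2$. ∎

**Theorem 3.3.** *Let $(f,b)$ be arbitrary data.*

(a) *Every minimizer of $(P_\kappa)$ has a multiplier. It is normal if its state is nondegenerate, in particular under (6).*

(b) *Let $Y=Y_f$, or let $d=2$ and $Y=Y_b$. There are arbitrarily small $y\in Y$ such that every minimizer for the data $(f,b)+y$ is normal.*

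*Proof.* *Step 1 (Nondegenerate states):* Lemma 3.2 with $Y=\{0\}$ gives a multiplier. If $\lambda_0=0$, then by Lemma 3.1 the identity $\xi=\zeta$ says that $\zeta\ne0$ is orthogonal to the range of $\partial_QF$. This proves (a).

*Step 2 (Background charges):* By Theorem 2.4, the function in Lemma 3.2 has a minimizer $y^*$ for each $K$, and $K\|y^*\|_Y^2\le C$. For large $K$ the lemma applies. It remains to show that $\lambda_0=0$ in (10) forces $\zeta=0$. For $Y=Y_f$ this is immediate.

*Step 3 (Extension across the boundary):* Let $d=2$, $Y=Y_b$ and $\lambda_0=0$. By (10), the forms (7) also vanish on $C_c^\infty(B)$. Extend $V=(s_1,\dots,s_m,\zeta)$ by zero to the connected set $\Omega'=\Omega\cup B$. Extend $\phi,\psi,\rho_i$ to bounded $H^1$ functions, keeping $0\le\phi\le1$. Then $V\in H^1(\Omega')$, and in $\Omega'$
$$-\nabla\cdot(a_i\nabla s_i)=z_ie_i\zeta,\qquad-\nabla\cdot(\epsilon(\phi)\nabla\zeta)=\sum_iz_i\big(a_i\nabla\rho_i\cdot\nabla s_i-z_ic_i\zeta\big).$$
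Meyers' interior estimate [17] gives $\nabla s_i\in L^p_{\rm loc}$ for some $p>2$. The last right-hand side is then locally integrable to a power greater than one. After decreasing $p>2$, the same estimate gives $\nabla\zeta\in L^p_{\rm loc}$.

The coefficients $a_i$ and $\epsilon(\phi)$ lie in $H^1$, so we may divide the test functions by them. This gives $|\Delta V|\le W(|V|+|\nabla V|)$ with $W\in L^2(\Omega')$. Identify $\mathbb R^2$ with $\mathbb C$ and put $w=(V,\partial V)$. After enlarging $W$,
$$w\in L^p_{\rm loc}(\Omega'),\qquad|\bar\partial w|\le W|w|,\qquad w=0\ \text{ in }B\setminus\overline\Omega\ne\emptyset.$$

*Step 4 (Unique continuation):* Let $1/p_*=1/p+1/2$. Cauchy's formula and the Hardy–Littlewood–Sobolev inequality give $\|h\|_{L^p}\le C_p\|\bar\partial h\|_{L^{p_*}}$ for compactly supported $h$.

Let $Z$ be the largest open set on which $w=0$ a.e., and let $x_1\in\overline Z\cap\Omega'$. Choose $r$ such that $B_{4r}(x_1)\Subset\Omega'$ and $C_p\|W\|_{L^2(B_{4r}(x_1))}\le\frac12$. Pick $x_0\in Z\cap B_r(x_1)$ and a cutoff $\varphi\in C_c^\infty(B_{3r}(x_0))$ equal to one on $B_{2r}(x_0)$. Since $w$ vanishes near $x_0$, the function $h_n=(x-x_0)^{-n}\varphi w$ lies in $L^p$, and
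$$\|h_n\|_{L^p}\le\tfrac12\|h_n\|_{L^p}+C(2r)^{-n}.$$
Letting $n\to\infty$ shows that $w=0$ in $B_{2r}(x_0)$, which contains $x_1$. Thus $Z$ is closed in $\Omega'$. Hence $Z=\Omega'$ and $\zeta=0$. ∎

## 4 Regularity of optimal designs

The inequality (9) contains products of gradients that are a priori only integrable, so standard elliptic theory does not apply directly. We work under the following conditions.

**Assumption 4.1.**

**(R1)** $\Omega\cup\Gamma_1$ is regular in the sense of Gröger. That is, near each boundary point a bi-Lipschitz chart maps $\Omega$ to a half cube, and $\Gamma_1$ to all, half or none of its flat face.

**(R2)** $b\in H^2(\Omega)^{m+1}$ and $\partial_nb=0$ on $\Gamma_1$.

**(R3)** There is $q\in(d,6)$ such that the following holds for $p=2$ and $p=q$. If $h\in L^p$ and $\tau\in\mathbb R$, then the weak solution of $-\Delta w=h$ with $w|_{\Gamma_{\rm in}}=\tau$, $w|_{\Gamma_2}=0$ and $\partial_nw|_{\Gamma_1}=0$ belongs to $W^{2,p}(\Omega)$.

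Condition (R2) is assumed in [14]. Condition (R3) is the elliptic regularity hypothesis of [14], extended to constant boundary values and to one exponent above $d$. By the closed graph theorem and interpolation, it holds with norm estimates for all $p\in[2,q]$. Both (R1) and (R3) hold for the rectangle, annulus, cuboid and hollow cylinder used in the computations of [14], by even reflection across the flat insulating faces.

Let $\mathcal M$ be the space of $h\in L^1(\Omega)$ such that, for some $\gamma>0$,
$$\int_{\Omega\cap B_r(x)}|h|\le Cr^{d-2+\gamma}\qquad\text{for all }x\text{ and all }r\le1.$$
It contains $L^2$. We call $h$ *infinitesimally form bounded* if for each $\nu>0$ there is $C_\nu$ such that
$$\int|h|\eta^2\le\nu\|\nabla\eta\|_2^2+C_\nu\|\eta\|_2^2\qquad\forall\eta\in H^1(\Omega).$$
We use two known results.

- Under (R1), let $a$ be measurable and lie between two positive constants. If $h\in L^2$ and $\mathbf F\in L^6$, then the solution $u\in H$ of
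$$\int a\nabla u\cdot\nabla\eta=\int(h\eta+\mathbf F\cdot\nabla\eta)\qquad\forall\eta\in H\cap L^\infty\tag{11}$$
is Hölder continuous on $\overline\Omega$ [11].
- For each $h\in\mathcal M$ there is $p>2$ such that $\int|h||\eta|^p\le C\|\eta\|_{H^1}^p$ for all $\eta\in H^1(\Omega)$. This is Adams' trace inequality [1].

The second result shows that each $h\in\mathcal M$ is infinitesimally form bounded, because
$$\int|h|\eta^2\le n\|\eta\|_2^2+C\Big(\int_{\{|h|>n\}}|h|\Big)^{1-2/p}\|\eta\|_{H^1}^2 .$$

**Lemma 4.2.** *Assume (R1), and let $u\in H$ solve (11) with $h\in\mathcal M$ and $\mathbf F\in L^6$. Then $u\in C(\overline\Omega)$, the function $|\nabla u|^2$ is infinitesimally form bounded, and $\int_{\Omega\cap B_r(x)}|\nabla u|^2\le Cr^{d-2}$. If $h\in L^2$, then $|\nabla u|^2\in\mathcal M$.*

*Proof.* Let $u_n\in H$ solve (11) with right-hand side $h1_{\{|h|>n\}}$ and $\mathbf F=0$. Then $u-u_n$ is continuous. Put $d\mu=|h|1_{\{|h|>n\}}dx$ and $S_k=\{u_n>k\}$ for $k\ge0$. Testing with $(u_n-k)_+$ and using Adams' inequality twice, we get, with $C$ independent of $n$,
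$$\|\nabla(u_n-k)_+\|_2\le C\mu(S_k)^{1-1/p},\qquad\mu(S_l)\le\frac{C}{(l-k)^p}\,\mu(S_k)^{p-1}\quad(l>k).$$
Since $p-1>1$, Stampacchia's iteration lemma [13] gives $\mu(S_k)=0$ for $k=C\mu(\Omega)^{1-2/p}$. The first inequality then gives $u_n\le k$. The same argument applies to $-u_n$. Thus $\|u_n\|_\infty\to0$, and $u$ is continuous.

Let $x\in\overline\Omega$, and let $\varphi\in X$ be supported in $B_{2r}(x)$. Put $k=0$ if this ball meets $\Gamma_D$, and $k=u(x)$ otherwise. Then $(u-k)\varphi^2\in H$, and testing with it gives
$$\int\varphi^2|\nabla u|^2\le C\varpi(4r)^2\int|\nabla\varphi|^2+C\int(|h|+|\mathbf F|^2)\varphi^2,$$
where $\varpi$ is the modulus of continuity of $u$. Note that $|h|+|\mathbf F|^2\in\mathcal M$. Choosing a cutoff for $\varphi$ gives both estimates on balls, since $\varpi(r)\le Cr^\gamma$ when $h\in L^2$.

Finally, take smooth $\varphi_l$ supported in such balls with $\sum_l\varphi_l^2=1$ on $\overline\Omega$. For $\eta\in X$, choose $\varphi=\varphi_l\eta$ and sum over $l$. The coefficient of $\|\nabla\eta\|_2^2$ can be made arbitrarily small by choosing $r$ small. The form bound extends to $H^1$ by truncation. ∎

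**Theorem 4.3.** *Under Assumption 4.1, every normal minimizer of $(P_\kappa)$ satisfies*
$$\phi\in W^{2,q}(\Omega)\subset C^{1,1-d/q}(\overline\Omega),\qquad\psi,\rho_i,s_i,\zeta\in H^2(\Omega).$$
*In particular, $\phi\in\mathcal A$.*

*Proof.* *Step 1 (Removing the constraints):* Put $h=G+\omega'(\phi)/\kappa$ and $\ell(\theta)=\int(\kappa\nabla\phi\cdot\nabla\theta+h\theta)$. Consider the convex set
$$\Big\{\Big(\int(\eta-\phi),\ \ell(\eta-\phi)\Big):\eta\in\mathcal K\Big\}\subset\mathbb R^2 .$$
By (9) it misses $\{0\}\times(-\infty,0)$, and its first projection is a neighborhood of $0$. Separation gives $\lambda\in\mathbb R$ such that $\ell(\eta-\phi)+\lambda\int(\eta-\phi)\ge0$ for all $\eta\in\mathcal K$.

We now argue as for the Lewy–Stampacchia inequality (cf. [13]). Let $0\le\theta\in H\cap L^\infty$ and $T_\nu=\min\{1,(1-\phi)/\nu\}$. For small $t>0$ we have $\phi+t\theta T_\nu\in\mathcal K$. Since $\nabla\phi\cdot\nabla T_\nu\le0$,
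$$\kappa\int T_\nu\nabla\phi\cdot\nabla\theta\ge-\int|h+\lambda|\theta.$$
As $\nabla\phi=0$ a.e. on $\{\phi=1\}$, the factor $T_\nu$ disappears as $\nu\to0$. The variation $\phi-t\theta\min\{1,\phi/\nu\}$ gives the opposite bound. Hence $\kappa|\int\nabla\phi\cdot\nabla\theta|\le\int|h+\lambda||\theta|$ for all $\theta\in H\cap L^\infty$. By the Hahn–Banach theorem, there is $h_\phi$ with
$$\int\nabla\phi\cdot\nabla\theta=\int h_\phi\theta,\qquad|h_\phi|\le C\Big(1+|\zeta|+\sum_i|\nabla\rho_i||\nabla s_i|+|\nabla\psi||\nabla\zeta|\Big).\tag{12}$$

*Step 2 (Continuity):* We have $\nabla b\in L^6$. So Lemma 4.2 applies, with right-hand sides in $L^2$, to $\psi-g$, $\rho_i-\rho_i^\infty$ and $s_i$. Thus $|\nabla\psi|^2,|\nabla\rho_i|^2,|\nabla s_i|^2\in\mathcal M$. It follows that $P_i\in\mathcal M$, and the lemma applies to $\zeta$.

The Cauchy–Schwarz inequality on balls now gives $|\nabla\psi||\nabla\zeta|\in\mathcal M$, so $h_\phi\in\mathcal M$. Let $\phi_D\in H^2$ be the solution in (R3) with zero right-hand side and $\tau=1$. By (12), the lemma applies to $\phi-\phi_D$. In summary, the vector
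$$w=(\phi-\phi_D,\ \psi-g,\ (\rho_i-\rho_i^\infty)_i,\ (s_i)_i,\ \zeta)$$
is bounded, has components in $H$, and $|\nabla w|^2$ is infinitesimally form bounded.

*Step 3 ($H^2$ regularity):* Test (1) and (7) with $\eta/a_i$ and $\eta/\epsilon(\phi)$, where $\eta\in H\cap L^\infty$. Together with (12) and (R2), this shows that $-\Delta w=S$ weakly, with homogeneous mixed boundary conditions. Here $|S|\le C|\nabla w|^2+h_0$ for some $h_0\in L^2$ with $h_0\ge1$. Splitting $S$ in proportion to these two terms, we write
$$S=\mathsf B\nabla w+h_1,\qquad|\mathsf B|\le C|\nabla w|,\qquad|h_1|\le h_0,$$
where $\mathsf B(x)$ is a linear map.

For $v$ in the domain of the mixed Laplacian and $\Lambda\ge1$, (R3) and the spectral theorem give
$$\|v\|_{H^2}\le C\|(\Lambda-\Delta)v\|_2,\qquad\|\nabla v\|_2\le\Lambda^{-1/2}\|(\Lambda-\Delta)v\|_2.$$
Apply the form bound for $|\mathsf B|^2$ to the derivatives of $v$. For large $\Lambda$ we obtain $\|\mathsf B\nabla v\|_2\le\frac12\|(\Lambda-\Delta)v\|_2$. By the Neumann series, there is $v\in H^2$ satisfying the boundary conditions and
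$$(\Lambda-\Delta)v-\mathsf B\nabla v=h_1+\Lambda w.$$
The difference $u=v-w$ solves the homogeneous equation weakly. Hence
$$\|\nabla u\|_2^2+\Lambda\|u\|_2^2\le\|\nabla u\|_2\big\||\mathsf B|u\big\|_2\le\|\nabla u\|_2\big(\tfrac12\|\nabla u\|_2+C\|u\|_2\big),$$
with $C$ independent of $\Lambda$. For large $\Lambda$ this forces $u=0$. Thus $w\in H^2$.

*Step 4 (Bootstrap):* If $d=2$, all gradients lie in every $L^p$ with $p<\infty$, so $h_\phi\in L^q$. If $d=3$, they lie in $L^6$, and the equations for $s_i$ and $\zeta$ give $\Delta s_i,\Delta\zeta\in L^3$. By (R3), $s_i,\zeta\in W^{2,3}$, so their gradients lie in every $L^p$ with $p<\infty$. Since $q<6$, (12) again gives $h_\phi\in L^q$. A last application of (R3) yields $\phi\in W^{2,q}$. ∎

Perturbations in $Y_f$ and $Y_b$ preserve Assumption 4.1. Theorems 2.4, 3.3 and 4.3 therefore give the following result in the original admissible class.

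**Corollary 4.4.** *Let Assumption 4.1 hold, with no restriction on the size of $g$. In each of the following cases, $\mathcal W$ attains its minimum over $\mathcal A$, and every minimizing design belongs to $C^{1,1-d/q}(\overline\Omega)$:*

(a) *the data satisfy (6);*

(b) *$b$ is arbitrary, and $f$ belongs to a certain dense subset of $L^2(\Omega)$;*

(c) *$d=2$, $f$ is arbitrary (for instance zero), and $b$ belongs to a certain $H^2$-dense subset of the boundary data satisfying (R2).*

In (c), we first add a small constant to the $\rho_i^\infty$ if no ball $B$ as in Section 3.2 exists. For a reservoir with positive concentrations, it suffices to perturb $b$ on an arbitrarily short arc of $\Gamma_{\rm in}$.

## 5 Sharp-interface limit

We fix $b$ and omit it from the notation. Assumption 4.1 is not needed in this section. Let $\mathcal A_0=\{\chi\in BV(\Omega;\{0,1\}):\int\chi=V_0\}$, and set
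$$\mathcal E_0(\chi)=\sigma\Big(|D\chi|(\Omega)+\int_{\Gamma_{\rm in}}(1-\chi)+\int_{\Gamma_2}\chi\Big),\qquad\sigma=\int_0^1\sqrt{2\omega}=\frac1{6\sqrt2}.$$
Problem $(P_0)$ is to minimize $\mathcal E_0(\chi)+\mathcal J$ over $\chi\in\mathcal A_0$ and the states of $\chi$. Its value is $v_0(f)$.

The next lemma is a version of the theorems in [19, 20]. We include a proof for our combination of constraints.

**Lemma 5.1.** (a) *The functional $\mathcal E_0$ has $L^1$-compact sublevel sets. If $\kappa\to0$, $\phi_\kappa\in\mathcal A_1$ and $\mathcal E_\kappa(\phi_\kappa)\le C$, then a subsequence converges in $L^1$ to some $\chi\in\mathcal A_0$, and $\mathcal E_0(\chi)\le\liminf\mathcal E_\kappa(\phi_\kappa)$ along it.*

(b) *For every $\chi\in\mathcal A_0$ there are $\phi_\kappa\in\mathcal A$ with $\phi_\kappa\to\chi$ in $L^1$ and $\limsup\mathcal E_\kappa(\phi_\kappa)\le\mathcal E_0(\chi)$.*

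*Proof.* *Step 1 (Lower bound):* Let $\bar\phi$ be smooth, equal to $1$ near $\overline{\Gamma_{\rm in}}$ and to $0$ near $\overline{\Gamma_2}$. Choose an open set $O$ with $O\cap\partial\Omega=\Gamma_D$ on which $\bar\phi$ is locally constant. Then
$$T(u)=|Du|(\Omega)+\int_{\Gamma_D}|u-\bar\phi|$$
is the total variation in $\Omega\cup O$ of the extension of $u$ by $\bar\phi$. It is therefore lower semicontinuous in $L^1$, and $\mathcal E_0=\sigma T$ on $\mathcal A_0$.

For $u_\kappa=\sigma^{-1}\int_0^{\phi_\kappa}\sqrt{2\omega}$, Young's inequality gives $\sigma T(u_\kappa)\le\mathcal E_\kappa(\phi_\kappa)$. Compactness in $BV$ and the bound $\int\omega(\phi_\kappa)\le C\kappa$ now prove (a).

*Step 2 (Recovery without the volume constraint):* Fix a small $\nu>0$. Choose a smooth $u_0$ with $u_0=\bar\phi$ on $\Gamma_D$ and $\int_{\Gamma_1}|u_0-\chi|<\nu$. By [2, Lemma B.2] (see also [9, Theorem 2.21]), there are $u_n\in u_0+C_c^\infty(\Omega)$ with $u_n\to\chi$ in $L^1$ and
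$$\int|\nabla u_n|\to|D\chi|(\Omega)+\int_{\partial\Omega}|u_0-\chi|.$$
Pick $u=u_n$ with $\|u-\chi\|_1<\nu^2$ and $\int|\nabla u|\le T(\chi)+2\nu$.

Take a $C^1$ profile $\beta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,-L]$ and to $1$ on $[L,\infty)$, with $\int_{\mathbb R}(\frac12\beta'^2+\omega(\beta))\le\sigma+\nu$. Define
$$\mu=(|\nabla u|^2+\nu^2)^{1/2},\qquad\tau=\frac{u-t}{\kappa\mu},\qquad\phi_{\kappa,t}=\beta(\tau).$$
For $t\in(\nu,1-\nu)$ and small $\kappa$, we have $\phi_{\kappa,t}\in\mathcal K\cap W^{1,\infty}$. Where $|\tau|\le L$, we have $|\nabla\tau|\le\kappa^{-1}+C_\nu$. Changing variables from $t$ to $\tau$ at fixed $x$ gives
$$\int_0^1\mathcal E_\kappa(\phi_{\kappa,t})\,dt\le(1+C_\nu\kappa)^2(\sigma+\nu)\int\mu,\qquad\int_0^1\|\phi_{\kappa,t}-\chi\|_1\,dt\le\nu^2+C_\nu\kappa.$$
For small $\kappa$, some $t\in(\nu,1-\nu)$ therefore satisfies
$$\mathcal E_\kappa(\phi_{\kappa,t})+\nu^{-1}\|\phi_{\kappa,t}-\chi\|_1\le\mathcal E_0(\chi)+C\nu,$$
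with $C$ independent of $\nu$. A diagonal choice gives $\phi_\kappa$ with all required properties except the volume.

*Step 3 (Volume correction):* Suppose that $\int\phi_\kappa<V_0$. Let $x_0\in\Omega$ be a density point of $\{\chi=0\}$, and put
$$\beta_r=\big(1-(|x-x_0|-r)_+/\kappa\big)_+,\qquad r\ge-\kappa.$$
Then $\beta_{-\kappa}=0$ and $\mathcal E_\kappa(\beta_r)\le C(|r|+\kappa)^{d-1}$. The integral of $\max\{\phi_\kappa,\beta_r\}$ is continuous in $r$. For each fixed $r>0$, it exceeds $V_0$ when $\kappa$ is small. Hence it equals $V_0$ at some $r_\kappa\to0$. This modification adds at most $\mathcal E_\kappa(\beta_{r_\kappa})\to0$ to the energy. If $\int\phi_\kappa>V_0$, we use $\min\{\phi_\kappa,1-\beta_r\}$ at a density point of $\{\chi=1\}$. ∎

Recovering the design is not enough, since a degenerate state may disappear when the design is perturbed. Nondegenerate states persist, and they are dense.

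**Lemma 5.2.** *Let $\chi\in\mathcal P$.*

(a) *Let $Q$ be a nondegenerate solution of $F(\chi,Q)=f$. Let $\phi_n\in\mathcal P$ converge to $\chi$ in $L^1$, and let $f_n\to f$ in $L^2$. Then, for large $n$, there are $Q_n\to Q$ with $F(\phi_n,Q_n)=f_n$.*

(b) *The set of $Q$ that are nondegenerate for $\chi$ is dense in $L^2$.*

*Proof.* (a) Put $N'=\partial_QN(\chi,Q)$ and $S=(I-N')^{-1}$. By Lemma 2.2(c) and weak compactness of balls,
$$\nu_n=\|f_n-f\|_2+\sup_{\|h\|_2\le1}\|N(\phi_n,Q+h)-N(\chi,Q+h)\|_2\to0.$$
The equation $F(\phi_n,Q+h)=f_n$ is the fixed point problem
$$h=S\big[f_n-f+N(\phi_n,Q+h)-N(\chi,Q)-N'h\big].$$
The right-hand side is continuous and compact in $h$, and its norm is at most $\|S\|\nu_n+C\|h\|_2^2$ for small $h$. For large $n$, Schauder's theorem applies in the ball of radius $2\|S\|\nu_n$.

(b) The map $F(\chi,\cdot)$ is a smooth Fredholm map of index zero on a separable space. It has a regular value by the Sard–Smale theorem [22], and it is onto by Lemma 2.3. Hence some $Q_0$ is nondegenerate.

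For any $Q$, the operators $I-\partial_QN(\chi,Q+t(Q_0-Q))$ are analytic in $t\in\mathbb R$ and invertible at $t=1$. By the analytic Fredholm theorem, they are invertible outside a discrete set of $t$. ∎

We say that $(P_\kappa)$ with charges $f_\kappa\to f$ *converges* if the following hold as $\kappa\to0$. First, $v_\kappa(f_\kappa)\to v_0(f)$. Second, every sequence of minimizers has a subsequence converging to a minimizer of $(P_0)$ for $f$, the designs in $L^1$ and $(\psi,\rho)$ in $H^1$.

**Theorem 5.3.** *For all data, $(P_0)$ has a minimizer. Moreover:*

(a) *$(P_\kappa)$ converges with $f_\kappa=f$ if some minimizer of $(P_0)$ has a nondegenerate state, in particular under (6).*

(b) *For every $b$, $(P_\kappa)$ converges with $f_\kappa=f$ for all $f$ in a residual subset of $L^2(\Omega)$.*

(c) *For all data $(f,b)$ there are $f_\kappa\to f$ in $L^2$ for which $(P_\kappa)$ converges and, for small $\kappa$, all its minimizers are normal. Under Assumption 4.1 they belong to $\mathcal A$.*

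*Proof.* *Step 1 (Reduction):* With Lemma 5.1(a), the proof of Theorem 2.4 gives a minimizer of $(P_0)$. It also shows that feasible pairs of bounded cost, with $\kappa\to0$ and $f_\kappa\to f$, converge along a subsequence to a feasible pair of $(P_0)$ whose cost does not exceed the lower limit. Convergence thus follows once we prove
$$\limsup_{\kappa\to0}v_\kappa(f_\kappa)\le v_0(f).\tag{13}$$

*Step 2 (Nondegenerate states):* Let $\bar v(f)\in[v_0(f),\infty]$ be the infimum in $(P_0)$ over pairs with nondegenerate state. Lemmas 5.1(b) and 5.2(a) give $\limsup v_\kappa(f)\le\bar v(f)$. This proves (a).

*Step 3 (Generic charges):* By the inverse function theorem, $O_r=\{f:\bar v(f)<r\}$ is open. Suppose that $v_0(f)<r$, and let $(\chi,Q)$ be a minimizer. By Lemma 5.2(b), there are nondegenerate $Q_n\to Q$. Then $F(\chi,Q_n)\in O_r$ for large $n$, so $f\in\overline{O_r}$. Consequently,
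$$\{f:v_0(f)<\bar v(f)\}\subset\bigcup_{r\in\mathbb Q}\big(\overline{O_r}\setminus O_r\big).$$
This is a countable union of nowhere dense sets, and (13) holds with $f_\kappa=f$ outside it. This proves (b).

*Step 4 (Arbitrary charges):* Let $(\chi,Q)$ minimize $(P_0)$, and take $\phi_\kappa$ from Lemma 5.1(b). Then $\hat f_\kappa=F(\phi_\kappa,Q)\to f$. Choose $K_\kappa\to\infty$ with $K_\kappa\|\hat f_\kappa-f\|_2^2\to0$. Let $f_\kappa$ minimize $v_\kappa(f')+\frac{K_\kappa}2\|f'-f\|_2^2$ over $\|f'-f\|_2\le1$. Comparison with $\hat f_\kappa$ gives
$$v_\kappa(f_\kappa)+\frac{K_\kappa}2\|f_\kappa-f\|_2^2\le v_0(f)+o(1).$$
On this ball, $v_\kappa$ is bounded below uniformly in $\kappa$. Hence $f_\kappa\to f$ and (13) holds. For small $\kappa$, Lemma 3.2 applies with $Y=Y_f$, and (10) excludes $\lambda_0=0$. Theorem 4.3 gives the last assertion. ∎

## 6 Conclusion

The electrode design problem of [14] has $H^1$ minimizers at every voltage, whether or not the PNP state is unique. Under Assumption 4.1, normal minimizers are $C^{1,\gamma}$ up to the boundary. This gives existence in the Lipschitz class near equilibrium, for dilute electrolytes, and for dense sets of data of arbitrary size. For generic background charges, the optimal phase fields converge along subsequences to optimal sharp-interface electrodes. It remains open whether a minimizer all of whose multipliers have $\lambda_0=0$ can fail to be Lipschitz, and whether the exceptional set in Theorem 5.3(b) can be nonempty.
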